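# The Computational Power of Generalization in Property-Directed Reachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Sagiv, Shoham and Wilcox explained the overapproximation in property-directed reachability (PDR) through an idealized algorithm, Λ-PDR, that performs abstract interpretation in a domain determined by the backward reachable states. We ask how hard this abstraction is to compute. Safety of a propositional system is PSPACE-complete. We show that deciding whether Λ-PDR proves safety with a given backward bound is EXPTIME-complete, already for bound zero and two bad states.

PDR itself has the same power. We study PDR with minimal lemmas that block backward reachable states, with or without inductive generalization and clause propagation. Take Kleene iteration with the best transformer in any domain of conjunctions over a succinctly described finite family of predicates. We construct a system of polynomial size on which *every* execution of PDR reproduces this iteration frame by frame. Deciding whether a state belongs to the invariant that PDR returns is EXPTIME-complete, even if exact forward and backward reachability both converge in one step. Finally, deciding whether *some* execution of PDR converges within four rounds is NEXPTIME-complete. For every fixed $\varepsilon>0$, the optimal number of rounds on $n$ variables is NEXPTIME-hard to approximate within a factor of $2^{(1-\varepsilon)n}$.

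## 1 Introduction

IC3/PDR [Bradley 2011; Eén et al. 2011] proves safety by building a sequence of overapproximations of the reachable states, called frames. Feldman et al. [2022] identified the abstraction behind these frames. Each lemma of PDR is a clause that excludes a backward reachable state, so the frames lie in the *monotone span* of those states, a notion based on the monotone theory of Bshouty [1995]. Their algorithm Λ-PDR learns all such lemmas at once. It amounts to abstract interpretation [Cousot and Cousot 1977] in the monotone span, and its frames are contained in those of PDR.

Abstraction is meant to replace a hard question by an easier one. This paper asks whether PDR's abstraction does so: *how much computation is hidden in generalization?*

The analysis of Λ-PDR suggests where to look. When the backward reachable states form a cube, Feldman et al. describe the frames by reachability in an ordinary transition system. Otherwise they use hypertransitions, which have several pre-states. We show that this difference marks a boundary between complexity classes, and that PDR crosses it whichever counterexamples and minimal lemmas it picks.

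Our results are as follows. Throughout, PDR means the algorithm of §3, which learns minimal lemmas from backward reachable states and may use inductive generalization and propagation.

1. We prove a dichotomy for Λ-PDR with backward bound $0$. Let the bad states follow a fixed nonempty pattern $P$ on the first variables and be $0$ elsewhere. Success is PSPACE-complete if $P$ is a cube, and EXPTIME-complete for every other $P$ (§4).
2. We prove a converse to the view of PDR as abstract interpretation. Best-transformer iteration in any conjunctive domain over a succinctly described finite family of predicates is reproduced by every execution of PDR on a suitable system (§5).
3. We show that membership in the $i$th frame of Λ-PDR is $\Pi^p_{2i}$-complete for fixed $i\ge1$ and fixed positive backward bound, and that membership in the invariant returned by PDR is EXPTIME-complete. Both lower bounds hold on systems where PDR and Λ-PDR compute the same frames (§5).
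4. We show that, for every fixed $0<\varepsilon<1/2$, it is EXPTIME-complete to tell whether all executions of PDR take at most $2^{\varepsilon n}$ rounds or all take more than $2^{(1-\varepsilon)n}$ (§6).
5. We show that it is NEXPTIME-complete to decide whether some execution takes at most four rounds, even if otherwise all take more than $2^{(1-\varepsilon)n}$ (§7).

## 2 Overview

### 2.1 Two Bad States Make a Conjunction

A lemma removes a cube of states from a frame. The cube must contain a backward reachable state and avoid the post-image of the previous frame. So a state $\sigma$ survives all possible lemmas exactly when, for every backward reachable $b$, the post-image meets the smallest cube containing $\sigma$ and $b$. Feldman et al. say that the post-image *protects* $\sigma$.

For example, let the backward reachable states be $000$ and $110$, and let $\sigma=011$. The two cubes are $0{*}{*}$ and ${*}1{*}$. The state $001$ lies only in the first, and $111$ only in the second. Together they protect $\sigma$, and neither does alone.

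Abstraction thus computes a conjunction. The post-image computes a disjunction, since one predecessor suffices to reach a state. Alternating the two evaluates an AND-OR graph of exponential size.

### 2.2 Leaving PDR No Choice

This does not yet say anything about PDR. Its frames can be larger than those of Λ-PDR, and the extra states could turn false values into true ones.

We therefore surround each conjunction by *walls*, which are states reachable in one step. No lemma can remove a wall. Each input of the conjunction gets its own *guard*, a predecessor of the bad state, which PDR is obliged to block. The walls leave exactly one minimal lemma for each guard, and this lemma removes the output state exactly when the guard's input is false. All executions then compute the same frames.

### 2.3 Giving the Choice Back

If a guard has two minimal lemmas, choosing between them resembles assigning a Boolean variable. The difficulty is that PDR accumulates lemmas, so it can learn one in the first frame and the other in the second.

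We use three copies of the choice, connected by transitions. One of the two values is passed over in at least two copies. The two states left behind are predecessors of each other, and no lemma can remove both at once. Neither is ever removed, so the choices in the first frame are binding.

### 2.4 Discussion: Scope

The results concern the worst case, and our systems make PDR learn exponentially many lemmas. The simulation relies on both minimality and property-directedness. Without generalization, PDR would return the complement of the backward reachable states on the systems of Thm. 5.1. An algorithm that may block states that are not backward reachable [Gurfinkel and Ivrii 2015] could remove our output states directly. We make no claim about such variants, or about rescheduling proof obligations at higher frames.

**Outline.** §3 fixes the algorithms and notation. §4 treats Λ-PDR. §5 develops the simulation by PDR, and §6 applies it to convergence. §7 treats the best execution. §8 discusses related work and §9 concludes.

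## 3 Preliminaries

**Transition systems.** A state is an element of $\{0,1\}^n$. A transition system $(\mathit{Init},\delta,\mathit{Bad})$ is given by propositional formulas, which we identify with the sets they define. We write $\delta(S)$ for the post-image of $S$, and $\mathcal B_k$ for the states that can reach $\mathit{Bad}$ in at most $k$ steps. A set *misses* another if they are disjoint. An *inductive invariant* contains $\mathit{Init}$, is closed under $\delta$, and misses $\mathit{Bad}$.

We call a system *shallow* if it is safe, has one bad state, reaches every reachable state in at most one step, and has $\mathcal B_k=\mathcal B_1$ for all $k\geq1$.

**Cubes and the monotone hull.** A *cube* is a nonempty set defined by a conjunction of literals. Its complement is a clause. We write $[\sigma,\tau]$ for the smallest cube containing $\sigma$ and $\tau$. The *monotone hull* of $S$ with respect to $B$ is
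$$\mathrm{MHull}_B(S)=\{\sigma \mid [\sigma,b]\cap S\neq\emptyset\text{ for every }b\in B\}.$$
Equivalently, it is the complement of the union of all cubes that meet $B$ and miss $S$. The *monotone span* $\mathrm{MSpan}(B)$ consists of the sets whose complement is a union of cubes that meet $B$. The hull of $S$ is the least member of the span that contains $S$.

For a nonempty word $u$, let $\hat u$ be $u$ followed by its bitwise negation. Then $\hat u\ne0$, and for words of equal length, $\hat u\in[0,\hat v]$ only if $u=v$.

**Λ-PDR.** The frames of Λ-PDR with backward bound $k$ are [Feldman et al. 2022]
$$\Lambda_0=\mathit{Init},\qquad \Lambda_{i+1}=\mathrm{MHull}_{\mathcal B_k}(\Lambda_i\cup\delta(\Lambda_i)).$$
Their limit $\Lambda_\infty$ is the least member of $\mathrm{MSpan}(\mathcal B_k)$ that contains $\mathit{Init}$ and is closed under $\delta$. The algorithm *succeeds*, without needing a larger $k$, if $\Lambda_\infty$ misses $\mathcal B_k$. This happens exactly when $\mathrm{MSpan}(\mathcal B_k)$ contains an inductive invariant.

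**PDR.** We use the version in Feldman et al. [2022, Alg. 1], phrased with cubes in place of clauses. It maintains a set of learned cubes, each with a positive *level*. The frame $F_0$ is $\mathit{Init}$. For $i\ge1$, the frame $F_i$ is the complement of the union of the cubes of level at least $i$. A cube $C$ is *admissible at level $i$* if it misses $\mathit{Init}\cup\delta(F_{i-1})$.

```
Algorithm 1: PDR

for round N = 1, 2, ...
    while F_N contains a bad state σ:  BLOCK(σ, N)
    if F_i = F_(i-1) for some 1 ≤ i ≤ N:  return F_i

BLOCK(σ, i):
    if i = 0:  halt with "unsafe"
    while some τ in F_(i-1) is σ or a predecessor of σ:  BLOCK(τ, i-1)
    learn, at level i, an inclusion-maximal cube that contains σ
        and is admissible at level i
```

We allow two optional features.

- With *inductive generalization*, an admissible cube $C$ need only miss $\mathit{Init}\cup\delta(F_{i-1}\setminus C)$.
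- With *propagation*, before or after the blocking loop of round $N$, a cube of level $i<N$ is raised to level $i+1$ if it is admissible there. This may be done exhaustively or for an arbitrary selection of cubes.

Our results hold for each combination. An *execution* is any resolution of the algorithm's choices. Frames only shrink during an execution, and the following standard facts are immediate from the algorithm.

- **(P1)** At all times, $F_{i-1}\cup\delta(F_{i-1})\subseteq F_i$. Hence a returned frame is an inductive invariant.
- **(P2)** A call $\mathrm{BLOCK}(\sigma,i)$ in round $N$ has $\sigma\in\mathcal B_{N-i}$. Hence a frame returned in round $N$ lies in $\mathrm{MSpan}(\mathcal B_{N-1})$.
- **(P3)** An execution has at most $2^n+1$ rounds and learns at most $2^n$ cubes at each level. Hence an execution can be produced or checked in exponential time.

**AND-OR graphs.** A graph $G=(V,J,A,E)$ has nodes $V=\{0,1\}^a$ with $a\ge1$, a nonempty finite index set $J$, a nonempty set $A\subseteq V$, and a relation $E\subseteq V\times V\times J$. Both $A$ and $E$ are given by formulas. A pair $(v,j)$ is a *slot* of $v$. It is *fed* by $X\subseteq V$ if $E(u,v,j)$ holds for some $u\in X$. Define
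$$D_0=A,\qquad D_{i+1}=A\cup\{v\mid\text{every slot of }v\text{ is fed by }D_i\}.$$
The sequence increases, and reaches its limit $D_\infty$ at an index less than $2^a$.

**Lemma 3.1.** *Let $G$ and a node $t\notin A$ be the input.*

*(a) For fixed $J$ and $|A|=1$, deciding $t\in D_\infty$ is PSPACE-hard if $|J|=1$, and EXPTIME-hard if $|J|\geq2$.*

*(b) For $J=\{0,1\}^w$ with $w$ part of the input, and fixed $i\geq1$, deciding $t\in D_i$ is $\Pi^p_{2i}$-hard.*

*Proof.* (a) Alternating polynomial space equals EXPTIME [Chandra et al. 1981]. Take such a machine with a unique accepting configuration and two successors for each non-halting configuration. Nodes encode configurations, $A$ holds the accepting one, and $t$ is the initial one. Either successor of an existential configuration feeds all its slots. For a universal configuration, the first successor feeds the first slot and the second feeds the others. There are no other edges. Then $t\in D_\infty$ iff the machine accepts. For $|J|=1$, use a machine without universal configurations.

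(b) Consider $\forall j_1\exists e_1\cdots\forall j_i\exists e_i.\,\varphi$, with all blocks in $\{0,1\}^w$. Nodes encode sequences $(j_1,e_1,\ldots,j_l,e_l)$ with $0\le l\le i$, and unused nodes are isolated. Let $A$ consist of the full sequences that satisfy $\varphi$ and one isolated node. Let $E(u,v,j)$ say that $u$ extends $v$ by a pair whose first entry is $j$. By downward induction on $l$, a sequence of $l$ pairs lies in $D_{i-l}$ iff the remaining quantified formula is true. Take $t$ to be the empty sequence. ∎

## 4 The Complexity of Λ-PDR: One Cube or More

This section determines how the shape of the bad states affects the complexity of Λ-PDR.

**Theorem 4.1.** *Fix a nonempty $P\subseteq\{0,1\}^d$. Given a system with $\mathit{Bad}=P\times\{0^{n-d}\}$, deciding whether Λ-PDR succeeds with $k=0$ is PSPACE-complete if $P$ is a cube, and EXPTIME-complete otherwise. Both lower bounds hold for safe deterministic systems with exactly one reachable state.*

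**Example 4.2.** With two bad states, the problem is PSPACE-complete if they differ in one variable, and EXPTIME-complete if they differ in two.

The proof starts by finding a conjunction as in §2.1 for every pattern that is not a cube. For $o\in\{0,1\}^d$, let
$$\mathrm{Near}_o(P)=\{q\in P\mid[o,q]\cap P=\{q\}\}.$$
Every interval $[o,p]$ with $p\in P$ contains a member of $\mathrm{Near}_o(P)$, namely any point of $[o,p]\cap P$ closest to $o$. The next lemma is a form of the standard fact that gated subsets of a hypercube are subcubes.

**Lemma 4.3.** *If $P$ is nonempty and not a cube, then $|\mathrm{Near}_o(P)|\geq2$ for some $o$.*

*Proof.* Choose $o\notin P$ in the smallest cube containing $P$. Suppose $\mathrm{Near}_o(P)=\{q\}$. Then $q\in[o,p]$ for all $p\in P$. On each coordinate some $p\in P$ agrees with $o$, and so $q$ does too. Thus $q=o$, a contradiction. ∎

*Proof of Thm. 4.1.* Computing the frames explicitly takes exponential time. Suppose $\mathit{Bad}$ is a cube, and let $\pi(\sigma)$ be the bad state closest to $\sigma$. Then $[\sigma,\pi(\sigma)]\subseteq[\sigma,b]$ for all bad $b$. So $\sigma\in\mathrm{MHull}_{\mathit{Bad}}(S)$ iff $S$ meets $[\sigma,\pi(\sigma)]$. Hence $\Lambda_\infty$ is the set reachable from $\mathit{Init}$ using $\delta$ and the steps $\tau\to\sigma$ with $\tau\in[\sigma,\pi(\sigma)]$. This is essentially the abstract transition system of Feldman et al., and it puts the problem in PSPACE.

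For hardness, choose $o\in P$ if $P$ is a cube, and otherwise choose $o$ by Lemma 4.3. Write $\mathrm{Near}_o(P)=\{q_1,\ldots,q_r\}$. Take an instance of Lemma 3.1(a) with $J=\{1,\ldots,r\}$ and $A=\{s\}$.

A state is a triple $(q,y,c)$, where $q\in\{0,1\}^d$, $y\in\{0,1\}^{2a}$, and $c$ is a *command*. Each slot $(v,j)$ is encoded by a distinct nonzero command. The initial state is $(o,\hat s,0)$. The transitions are
$$\begin{aligned}(o,\hat u,(v,j))&\to(q_j,\hat v,0)&&\text{if }u\neq t\text{ and }E(u,v,j),\\(o,\hat t,c)&\to(q_1,0,0)&&\text{for every }c,\end{aligned}$$
and all other states have a self-loop. The system is deterministic. Its initial state has a self-loop and is not bad. We show that $\mathrm{MSpan}(\mathit{Bad})$ contains an inductive invariant iff $t\notin D_\infty$. This suffices, as both classes are closed under complement.

Let $I$ be such an invariant. It contains no state $(o,\hat t,c)$. We show by induction on $i$ that $(o,\hat v,c)\in I$ for all $v\in D_i$ and all $c$, which gives $t\notin D_\infty$.

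For $v=s$, the initial state lies in $[(o,\hat s,c),(p,0,0)]$ for every $p\in P$. So $(o,\hat s,c)$ lies in the hull of $I$, which is $I$. Now let $v\in D_{i+1}\setminus\{s\}$. Each slot $(v,j)$ is fed by some $u\in D_i$. By induction $(o,\hat u,(v,j))\in I$, so $u\ne t$ and $(q_j,\hat v,0)\in I$. For every $p\in P$ some $q_j$ lies in $[o,p]$, and then $(q_j,\hat v,0)\in[(o,\hat v,c),(p,0,0)]$. Hence $(o,\hat v,c)\in I$.

Conversely, suppose $t\notin D_\infty$. Obtain $I$ from the set of all states by removing the bad states and the cubes
$$\{(q,y,c)\mid q\in[o,q_j],\ y\in[0,\hat v]\}\qquad\text{for }v\neq s\text{ and }(v,j)\text{ not fed by }D_\infty.$$
Each of these cubes contains the bad state $(q_j,0,0)$, so $I\in\mathrm{MSpan}(\mathit{Bad})$. The initial state is in $I$, since $\hat s\notin[0,\hat v]$ for $v\ne s$.

If $(o,\hat u,c)\in I$, then $u=s$ or all slots of $u$ are fed by $D_\infty$. So $u\in D_\infty$, and $u\neq t$. The successor of this state is either itself or a state $(q_j,\hat v,0)$ with $E(u,v,j)$. The latter is not bad. It lies in the cube of a slot $(v',j')$ only if $v'=v$ and $q_j\in[o,q_{j'}]$, which forces $j'=j$. That slot is fed by $D_\infty$, so its cube was not removed. Thus $I$ is an inductive invariant. ∎

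The hypertransitions in the analysis of Λ-PDR therefore cannot be compiled away.

**Corollary 4.4.** *Unless PSPACE = EXPTIME, no polynomial-time algorithm maps each system with two bad states to a propositional transition system that is safe iff Λ-PDR succeeds on the original with $k=0$.*

## 5 Abstract Interpretation as PDR

In this section we move from Λ-PDR to PDR. From now on $J=\{0,1\}^w$ with $w\geq1$.

**Theorem 5.1.** *From an AND-OR graph $G$ one can construct in polynomial time a shallow system $S(G)$ with $a+2w+3$ variables, $|A|$ initial states, and an explicitly encoded state $x_v$ for each node $v$, such that:*

1. *For every $k\geq1$ and $i\ge0$, $x_v\in\Lambda_i$ iff $v\in D_i$.*
2. *In every execution of PDR, $F_i=\Lambda_i$ for all $i<N$ at the end of round $N$.*
3. *Every execution of PDR returns $\Lambda_\infty$.*

**Outline.** §5.1 describes a class of systems that confine PDR's lemmas. §5.2 proves the theorem, and §5.3 derives its consequences.

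### 5.1 Walled Systems

A state of a *walled system* is a triple of an *address*, a *lane* in $\{0,1\}^L$ with $L\ge 2w$, and a one-bit *flag*. The system consists of components. Each occupies some of the states at its own address, and these addresses are distinct words of even parity. All unoccupied states are *walls*.

A *gate* $v$ has address $\langle v\rangle$. It has an *output* $x_v$, and for each $j\in J$ a *port* $p_{v,j}$ and a *guard* $g_{v,j}$:
$$x_v=(\langle v\rangle,0,0),\qquad p_{v,j}=(\langle v\rangle,\hat\jmath,0),\qquad g_{v,j}=(\langle v\rangle,\hat\jmath,1).$$
Here $\hat\jmath$ is padded with zeros. Let $Q_{v,j}=[x_v,g_{v,j}]$, and let $H_{v,j}$ be the half of $Q_{v,j}$ with flag $1$. The gate occupies $\bigcup_jQ_{v,j}$. The cube $Q_{v,j}$ contains the output, exactly one port and exactly one guard. Of these, $H_{v,j}$ contains only the guard.

There is one *sink*. It occupies a cube $Z=\{z_0,\ldots,z_{K-1}\}$, where $K=2^m$ for some $0\le m\le L$. The state $z_l$ has flag $0$ and lane $l$ in binary. A third kind of component is introduced in §7.

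The initial states are a nonempty set of walls, and $\mathit{Bad}=\{z_0\}$. There are transitions

- from every state to every wall,
- from every guard to $z_0$, and
- from $z_l$ to $z_{l-1}$ for $l\geq1$.

Any further transitions are called *wires*. No wire ends in a guard or in $z_0$.

**Lemma 5.2.** *Let $F\supseteq\mathit{Init}$, and let $C$ be a cube that misses $\mathit{Init}\cup\delta(F\setminus C)$. Then $C$ lies within one component. If $g_{v,j}\in C$, then $C\subseteq Q_{v,j}$. If also $p_{v,j}\notin C$, then $C\subseteq H_{v,j}$.*

*Proof.* The set $F\setminus C$ contains an initial state, so $C$ contains no wall. States with an odd-parity address are walls, so $C$ fixes all address bits. Suppose $g_{v,j}\in C$. Changing a lane bit of $g_{v,j}$ from $0$ to $1$ gives a lane with $w+1$ ones, and hence a wall. So $C$ fixes these bits, and $C\subseteq Q_{v,j}$. Changing the flag of $g_{v,j}$ gives $p_{v,j}$, which proves the last claim. ∎

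The lemma applies to admissible cubes, with or without inductive generalization.

**Lemma 5.3.** *Suppose that $F_{N-1}$ misses $Z$ at the start of round $N$. Then this round calls $\mathrm{BLOCK}(z_0,N)$ at most once. Any other call is $\mathrm{BLOCK}(g,N-1)$ for a guard $g$, and requires $N\geq2$. At the end of the round, $F_{N-1}$ contains no guard.*

*Proof.* The only predecessors of $z_0$ outside $Z$ are the guards, and $F_0$ contains none. For $N\geq2$ we have $z_0\notin F_{N-1}$, so by (P1) $F_{N-2}$ contains no guard. Guards have no predecessors, so a call $\mathrm{BLOCK}(g,N-1)$ makes no further calls. The last claim follows from $z_0\notin F_N$ and (P1). ∎

### 5.2 Simulating an AND-OR Graph

Give each node $v$ the address consisting of $0$, the word $v$, and a parity bit. Give the sink the address $1\,0^a\,1$. The system $S(G)$ has $L=2w$, the sink $Z=\{z_0\}$, and a gate for each $v\notin A$. For $v\in A$, the state $x_v=(\langle v\rangle,0,0)$ is a wall, and these walls are the initial states. The wires are
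$$x_u\to p_{v,j}\qquad\text{whenever }v\notin A\text{ and }E(u,v,j).$$

For use in §6 we also define a variant $S(G,t,m)$, where $t\notin A$ and $m\geq1$. It has $L=\max(2w,m)$, a sink with $K=2^m$ states, and the additional wire $x_t\to z_{K-1}$. We analyze the two together. Call an index $i$ *clear* if the system is $S(G)$, or if it is $S(G,t,m)$ and $t\notin D_i$.

Both systems have formulas of polynomial size. In particular, a lane lies in some $[0,\hat\jmath]$ iff its padding is zero and, for each $l\le w$, bits $l$ and $w+l$ are not both $1$.

The reachable states are the walls and the ports of slots fed by $A$, and all are reached in one step. So both systems are safe. In $S(G)$ the backward reachable states are $z_0$ and the guards, so $S(G)$ is shallow.

For $i\geq1$ and $v\notin A$, define
$$C^i_{v,j}=\begin{cases}H_{v,j}&\text{if }(v,j)\text{ is fed by }D_{i-1},\\Q_{v,j}&\text{otherwise.}\end{cases}$$
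Let $\Phi_0=\mathit{Init}$, and for $i\ge1$ let $\Phi_i$ be the complement of $Z\cup\bigcup_{v,j}C^i_{v,j}$. The cubes shrink as $i$ grows, so the sets $\Phi_i$ increase to a limit $\Phi_\infty$. By construction,
$$x_v\in\Phi_i\iff v\in D_i.\tag{1}$$

**Lemma 5.4.** *Let $i\geq1$.*

*(a) Each $C^i_{v,j}$ misses $\Phi_{i-1}\cup\delta(\Phi_{i-1})$. So does $Z$, if $i-1$ is clear.*

*(b) Let $F\supseteq\Phi_{i-1}$, and let $C$ be a cube that misses $\mathit{Init}\cup\delta(F\setminus C)$. If $C$ meets $Z$, then $C\subseteq Z$. If $g_{v,j}\in C$, then $C\subseteq C^i_{v,j}$. In both cases $C$ misses $\Phi_i$.*

*Proof.* (a) These cubes miss $\Phi_i\supseteq\Phi_{i-1}$. The set $\Phi_{i-1}$ contains no guard and misses $Z$. By (1), its successors are the walls, the ports of slots fed by $D_{i-1}$, and, if $i-1$ is not clear, $z_{K-1}$. The claim follows from the definition of $C^i_{v,j}$.

(b) By Lemma 5.2, it remains to show that $p_{v,j}\notin C$ when $g_{v,j}\in C$ and $(v,j)$ is fed by $D_{i-1}$. We claim that some $u\in D_{i-1}$ *other than $v$* feeds this slot. This is immediate if $v\notin D_{i-1}$. Otherwise take the least $l$ with $v\in D_l$. Since $v\notin A$, we have $l\geq1$, and the slot is fed by $D_{l-1}$, which does not contain $v$.

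Now $x_u\in F$ by (1), and $x_u\notin C$ because it has a different address. So $p_{v,j}\in\delta(F\setminus C)$, and $p_{v,j}\notin C$. ∎

The next lemma determines the course of every execution.

**Lemma 5.5.** *Suppose that $N-1$ is clear and an execution of PDR starts round $N$. At the end of this round:*

1. *Every learned cube is $Z$ or some $C^l_{v,j}$ with $l<N$.*
2. *$F_i=\Phi_i$ for all $i<N$.*
3. *$F_N$ contains $\Phi_N$ and misses $Z$.*

*Proof.* We use induction on $N$, noting that indices below a clear index are clear. At the start of the round, $F_{N-1}$ misses $Z$, and $\Phi_i\subseteq F_i$ for all $i$. This is immediate for $N=1$ and follows from the induction hypothesis otherwise.

By Lemma 5.3 and the induction hypothesis, every cube learned or propagated in this round contains $z_0$ or a guard. When such a cube receives level $i$, it misses $\Phi_i$ by Lemma 5.4(b), and so misses every $\Phi_l$ with $l\leq i$. Thus all the inclusions $\Phi_i\subseteq F_i$ persist. As frames only shrink, $F_i=\Phi_i$ holds throughout the round for $i\leq N-2$.

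Consider a call $\mathrm{BLOCK}(g_{v,j},N-1)$. By Lemma 5.4(a), $C^{N-1}_{v,j}$ is admissible. By Lemma 5.4(b), it contains every admissible cube that contains the guard. It is therefore the cube that the call learns.

Next, $F_{N-1}=\Phi_{N-1}$ as soon as $F_{N-1}$ contains no guard. For $N=1$ this is trivial. For $N\geq2$, each guard $g_{v,j}$ must have been removed by a cube $C^l_{v,j}$ with $l\leq N-1$, and this cube contains $C^{N-1}_{v,j}$. Since $F_{N-1}$ also misses $Z$, it is contained in $\Phi_{N-1}$. By Lemma 5.3, this proves claim 2.

If $\mathrm{BLOCK}(z_0,N)$ is called, then $F_{N-1}$ contains no guard when its loop ends. By Lemma 5.4, and since $N-1$ is clear, the call learns $Z$. If it is not called, then an earlier cube containing $z_0$ was propagated to level $N$, and that cube is $Z$. This proves claims 1 and 3. ∎

*Proof of Thm. 5.1.* In $S(G)$ every index is clear, and for $k\ge1$ the set $\mathcal B_k$ consists of $z_0$ and the guards. By Lemma 5.4, the union of the cubes that meet $\mathcal B_k$ and miss $\Phi_{i-1}\cup\delta(\Phi_{i-1})$ is the complement of $\Phi_i$. By induction, $\Lambda_i=\Phi_i$. Claims 1 and 2 now follow from (1) and Lemma 5.5.

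Since the system is safe, every execution returns some $F_i=F_{i-1}$ in a round $N\geq i$. Then $\Lambda_i\subseteq F_i=F_{i-1}=\Lambda_{i-1}$, so the returned set is $\Lambda_\infty$. ∎

### 5.3 Consequences

**Abstract domains.** A formula $\psi(j,\sigma)$ with $j\in\{0,1\}^w$ describes a family of predicates $\psi_j$. Their conjunctions form an abstract domain, with best abstraction
$$\alpha_\psi(X)=\bigcap\{\psi_j\mid X\subseteq\psi_j\}.$$
Cartesian predicate abstraction has such a description of polynomial size, as do intervals and octagons over bounded integers. For a system $(\mathit{Init},\delta)$, the iterates of the best transformer are $\xi_0=\mathit{Init}$ and $\xi_{i+1}=\alpha_\psi(\xi_i\cup\delta(\xi_i))$.

**Theorem 5.6.** *Given $\psi$ and a propositional system $(\mathit{Init},\delta)$ with $\mathit{Init}\ne\emptyset$, one can construct in polynomial time a shallow system and an encoding $e$ of the original states with the following property. In every execution of PDR on the new system, at the end of round $N$,*
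$$e(\sigma)\in F_i\iff\sigma\in\xi_i\qquad\text{for all }i<N.$$
*The returned invariant contains $e(\sigma)$ iff $\sigma\in\bigcup_i\xi_i$.*

*Proof.* Let the nodes of $G$ be pairs of states, and let $A$ be the pairs whose first entry is initial. Let $E((\sigma,\sigma'),(\tau,\tau'),j)$ be
$$\psi_j(\tau)\ \lor\ \big((\sigma'=\sigma\lor\delta(\sigma,\sigma'))\land\neg\psi_j(\sigma')\big).$$
A state $\tau$ lies in $\xi_{i+1}$ iff, for every $j$, either $\tau\in\psi_j$ or some state of $\xi_i\cup\delta(\xi_i)$ violates $\psi_j$. Each $\xi_i$ contains $\mathit{Init}$ and is thus nonempty. By induction, $D_i$ is the set of pairs whose first entry is in $\xi_i$. Apply Thm. 5.1 with $e(\sigma)=x_{(\sigma,\sigma)}$. ∎

A wire of the new system consults a single predicate. The quantification over all predicates, which is what makes the transformer the best one, is carried out by PDR.

**Frames and invariants.** For fixed $i$, exact reachability in $i$ steps is in NP. Generalization adds a universal and an existential quantifier block with each frame.

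**Theorem 5.7.**

*(a) For fixed $i,k\geq1$, deciding $\sigma\in\Lambda_i$ is $\Pi^p_{2i}$-complete. Hardness holds for the systems $S(G)$, on which PDR computes the frames of Λ-PDR.*

*(b) Given a state $\sigma$ and a shallow system with one initial state, on which all executions of PDR return the same invariant $I$, deciding $\sigma\in I$ is EXPTIME-complete.*

*Proof.* Both lower bounds follow from Lemma 3.1 and Thm. 5.1. For the upper bound in (a), $\sigma\in\Lambda_{i+1}$ is equivalent to
$$\forall b.\ \ b\notin\mathcal B_k\ \lor\ \exists\tau\in[\sigma,b].\ \exists\rho\in\Lambda_i.\ (\rho=\tau\lor\delta(\rho,\tau)).$$
The condition $b\notin\mathcal B_k$ is in coNP, so the bound follows by induction. The upper bound in (b) is (P3). ∎

A CNF for the reachable states can always be printed, on a write-only tape, using polynomial work space. The same is unlikely for PDR's invariants, because evaluating the clauses on $\sigma$ as they are printed would solve the problem in (b).

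**Corollary 5.8.** *Unless PSPACE = EXPTIME, no polynomial-space algorithm prints, for every safe system, a CNF equivalent to an invariant that some execution of PDR returns.*

## 6 Predicting Convergence

Feldman et al. [2022] give sufficient conditions for Λ-PDR to converge in few frames. We now show that no polynomial-time test can separate fast from slow convergence of PDR, even very roughly. This is unconditional, since $\mathrm P\ne\mathrm{EXPTIME}$.

**Theorem 6.1.** *Fix $0<\varepsilon<1/2$. For safe systems over $n$ variables, with one initial state and one bad state, it is EXPTIME-complete to distinguish the following cases.*

1. *Λ-PDR succeeds with $k=1$, and every execution of PDR halts within $2^{\varepsilon n}$ rounds.*
2. *Λ-PDR fails for every $k<2^{(1-\varepsilon)n}$, and every execution of PDR takes more than $2^{(1-\varepsilon)n}$ rounds.*

*Proof.* Running PDR distinguishes the cases in exponential time. For hardness, take an instance of Lemma 3.1(a) with $J=\{0,1\}$, and form $S(G,t,m)$ with $m=\lceil(a+3)/\varepsilon\rceil$. It has $n=a+m+3$ variables. Hence $\varepsilon n\geq a+3$ and $K=2^m\geq2^{(1-\varepsilon)n}$.

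Suppose $t\notin D_\infty$, so that every index is clear. By Lemma 5.4(a), $\Phi_\infty$ is an inductive invariant. It lies in $\mathrm{MSpan}(\mathcal B_1)$, so Λ-PDR succeeds with $k=1$. Choose $h<2^a$ with $D_h=D_{h+1}$. Then $\Phi_{h+1}=\Phi_{h+2}$. By Lemma 5.5, every execution halts by round $h+3\leq2^{\varepsilon n}$.

Suppose $t\in D_\infty$. The shortest path from $x_t$ to $z_0$ has $K$ steps, so $\mathcal B_{K-1}$ consists of $Z$ and the guards. Assume that $I\in\mathrm{MSpan}(\mathcal B_{K-1})$ is an inductive invariant. Its complement is a union of cubes, each of which misses $\mathit{Init}\cup\delta(I)$ and either meets $Z$ or contains a guard. Lemma 5.4(b) with $F=I$ gives $\Phi_i\subseteq I$ by induction on $i$. Then $x_t\in I$ by (1), which is impossible since $x_t$ can reach $z_0$.

So Λ-PDR fails for every $k<K$. By (P2), no execution of PDR halts within $K$ rounds. ∎

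In particular, with a single bad state, success of Λ-PDR is PSPACE-complete for $k=0$ (Thm. 4.1) and EXPTIME-complete for $k=1$.

## 7 The Best Execution of PDR

The systems so far make PDR's choices irrelevant. This section shows how hard it is to make them well when they matter.

**Theorem 7.1.** *Deciding whether some execution of PDR halts within four rounds is NEXPTIME-complete. For every fixed $0<\varepsilon<1$, it is NEXPTIME-hard to distinguish systems that have such an execution from systems on which every execution takes more than $2^{(1-\varepsilon)n}$ rounds. Hardness holds for shallow systems with one initial state.*

We reduce from succinct satisfiability (cf. Papadimitriou and Yannakakis [1986]). The input describes a CNF $\Gamma$ whose clauses $\kappa$ and literals $\ell$ are both indexed by $\{0,1\}^w$. The last bit of a literal is its sign. A propositional formula specifies when $\ell\in\kappa$, and every clause is nonempty.

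Satisfiability of $\Gamma$ is NEXPTIME-hard in this form. In the Cook–Levin formula of an exponential-time machine, incidence of literals and clauses is a polynomial-size Boolean combination of comparisons and successor tests on indices. Unused clause indices can hold tautologies.

### 7.1 Switches and a Clock

Let $M=2^m$ with $m>w$. We build a walled system with $L=2w$, the sink $\{z_0\}$, and one initial wall $\iota$. The slot indices $J$ are the literals. There is a gate of *depth* $0$ for each clause $\kappa$, and one gate of each depth $1,\ldots,M$. The latter gates serve as a clock.

For each variable of $\Gamma$, with literals $\ell$ and $\neg\ell$, and each $c\in\{1,2,3\}$, there is a component called a *switch*. It occupies three states with flag $0$:

- a guard $g$ with lane $0$;
- a state $y_{\ell,c}$ whose only nonzero lane bit is the first;
- a state $y_{\neg\ell,c}$ whose only nonzero lane bit is the second.

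Its maximal cubes are the two *edges* $\{g,y_{\ell,c}\}$ and $\{g,y_{\neg\ell,c}\}$. The wires are:

- $y_{\ell,c}\to y_{\ell,c'}$ for $c\neq c'$;
- $y_{\ell,c}\to p_{\kappa,\ell}$ if $\ell\in\kappa$;
- $\iota\to p_{\kappa,\ell}$ if $\ell\notin\kappa$;
- from each output of depth $l<M$ to all ports of the gate of depth $l+1$.

The reachable states are the walls and the ports wired to $\iota$. The backward reachable states are $z_0$ and the guards. So the system is shallow. It has $n=m+2w+O(1)$ variables, and its size is polynomial in $m$ and the input.

Lemma 5.3 applies in every round, because $Z=\{z_0\}$. No transition joins two states of the same component, so inductive generalization has no effect. By Lemma 5.2, a cube is admissible at level $i$ iff it lies in one component and none of its states has a predecessor in $F_{i-1}$. In particular:

> **(∗)** A call $\mathrm{BLOCK}(g_{v,j},i)$ learns $H_{v,j}$ if $p_{v,j}$ has a predecessor in $F_{i-1}$, and learns $Q_{v,j}$ otherwise.

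Since $F_1$ contains all walls, $F_1\neq F_0$ always holds, and round 2 takes place. In that round every guard is blocked exactly once, at level 1. Each switch contributes one edge, and either edge may be chosen. Every gate has a port that is not wired to $\iota$, so by (∗) all outputs are removed from $F_1$. No later call is at level 1.

### 7.2 Correctness of the Reduction

**Lemma 7.2.** *If $\Gamma$ is satisfiable, some execution halts within four rounds.*

*Proof.* Fix a satisfying assignment. Let $Y$ consist of $\iota$ and all $y_{\ell,c}$ with $\ell$ false. Let $\mathcal C$ consist of $\{z_0\}$ and one cube for each guard:

- for a switch, the edge of its true literal;
- for $g_{v,j}$, the cube $H_{v,j}$ if $p_{v,j}$ has a predecessor in $Y$, and $Q_{v,j}$ otherwise.

Let $I$ be the complement of $\bigcup\mathcal C$. Every clause has a true literal, and clock ports have no predecessor in $Y$. So every gate has a port with no predecessor in $Y$, and $I$ contains no output. The sources of wires in $I$ are thus exactly $Y$. Consequently, whenever $Y\subseteq F_{i-1}\subseteq I$, the cube of $\mathcal C$ is a legal choice for blocking a guard at level $i$.

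In round 2, choose the true edges. By (∗), the other cubes learned for guards are those of $\mathcal C$, except that $Q_{\kappa,\ell}$ replaces $H_{\kappa,\ell}$ for each false $\ell\in\kappa$. Hence $Y\subseteq F_1\subseteq I$.

In later rounds, choose the cubes of $\mathcal C$. No learned cube meets $Y$, so the exceptional cubes are never admissible at level 2 and cannot be propagated. All cubes of level at least 2 thus belong to $\mathcal C$. After round 3, $F_2$ contains neither $z_0$ nor a guard, so $F_2=I$. The choices in round 4 are then legal as well, and after it $F_3=I=F_2$. The execution halts by then. ∎

**Lemma 7.3.** *If $\Gamma$ is unsatisfiable, every execution takes more than $M+2$ rounds.*

*Proof.* For each variable, exactly one of its literals has its edge chosen in at most one of the three switches in round 2. Call this literal false. This defines an assignment.

For a false literal $\ell$, two distinct states $y_{\ell,c}$ and $y_{\ell,c'}$ lie in no cube learned at level 1. They stay in $F_1$ forever. Indeed, the first cube to remove one of them would have to be admissible at some level $i\geq2$, while the other is a predecessor of it in $F_1\subseteq F_{i-1}$.

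*For $0\leq l\leq M$, some output of depth $l$ stays in $F_{l+2}$ forever.* The assignment falsifies some clause $\kappa$. Every port of its gate has a predecessor that stays in $F_1$, either $\iota$ or one of the states above. By (∗), a learned cube containing $x_\kappa$ is some $Q_{\kappa,\ell}$, and so contains a port. Such a cube never receives a level of 2 or more, so $x_\kappa$ stays in $F_2$. Likewise, if an output of depth $l-1$ stays in $F_{l+1}$, then no cube containing the output of depth $l$ receives a level of $l+2$ or more.

*For $i\geq1$, after round $i+1$ the frame $F_i$ contains no output of depth at least $i-1$.* We use induction on $i$. The case $i=1$ was noted in §7.1. Let $i\geq2$, and take a guard of the gate of depth $l\geq i-1$. By Lemma 5.3, it has been removed from $F_i$ by a cube that was learned in some round $i'+1\leq i+1$, at level $i'$, and perhaps propagated since. When the cube was learned, $F_{i'-1}$ contained no output of depth $l-1$. For $i'=1$ this is because $F_0=\{\iota\}$. For $i'\ge2$ it is the induction hypothesis, as $l-1\geq i'-2$. By (∗), the cube contains the gate's output, which is therefore not in $F_i$.

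Now consider the end of a round $N\leq M+2$. For each $1\leq i<N$, some output of depth $i-1$ lies in $F_{i+1}\setminus F_i$. Also $F_0\neq F_1$. So the execution does not halt in this round. ∎

*Proof of Thm. 7.1.* By (P3), an execution can be guessed and checked in exponential time. For hardness, choose $m=O(w/\varepsilon)$ large enough that $m\geq(1-\varepsilon)n$, and apply Lemmas 7.2 and 7.3. ∎

**Corollary 7.4.** *Fix $0<\varepsilon<1$. Approximating the least number of rounds of PDR within a factor of $2^{(1-\varepsilon)n}$ is NEXPTIME-hard. Unless EXPTIME = NEXPTIME, no deterministic rule for PDR's choices guarantees this factor, even if it may spend time exponential in the size of the system on each choice.*

*Proof.* Apply Thm. 7.1 with $\varepsilon/2$, which absorbs the factor 4 for large $n$. Running PDR with such a rule and counting its rounds takes exponential time. ∎

## 8 Related Work

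**PDR and the monotone theory.** The monotone hull, Λ-PDR, the picture of protecting states, and the abstract transition and hypertransition systems are due to Feldman et al. [2022]. They bound the number of frames by DNF sizes, and give examples in which Λ-PDR needs exponentially many frames. Feldman and Shoham [2022] extend the upper bounds to the number of SAT calls. We know of no earlier completeness result for the success of Λ-PDR, or for the invariant or number of frames of PDR.

**Complexity of invariant inference.** Feldman et al. [2020], strengthening a result of Lahiri and Qadeer [2009], show that inferring invariants of polynomial length is $\Sigma^p_2$-complete. They also prove exponential query lower bounds in a model that includes PDR. Those bounds concern the search for a short invariant with black-box access, whereas ours concern what PDR computes and allow full access to the system. Their analysis of single-frame PDR on systems with monotone invariants is a precedent for making the outcome independent of the choice of lemmas.

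Seufert and Scholl [2017] analyze a family of counters on which PDR needs exponentially many SAT calls. Seufert et al. [2021] show that deciding whether a subcube is a valid generalization of a proof obligation is $\Pi^p_2$-complete. Goldberg [2018] notes that IC3 does not guarantee convergence within the reachability diameter, and proposes a variant that does. Czerner et al. [2024] study the analogue of our success problem for regular abstraction frameworks. It is EXPSPACE-complete there, while the concrete problem is undecidable.

**Algorithms that solve harder problems than they are given.** Goldberg, Papadimitriou and Savani [2011] prove that it is PSPACE-complete to compute any of the equilibria that the Lemke–Howson algorithm can find. Disser and Skutella [2015] and Fearnley and Savani [2015] prove results of this kind for the simplex method. Thm. 5.7 follows this line of inquiry.

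Our reductions also use standard tools: alternation [Chandra et al. 1981], succinct encodings [Papadimitriou and Yannakakis 1986], parity codes to keep cubes apart, and complemented copies of words to form antichains.

## 9 Conclusion

Exact reachability, Λ-PDR, and the best execution of PDR give rise to problems complete for PSPACE, EXPTIME and NEXPTIME, respectively. The first step comes from the conjunction in the monotone hull, and the second from the choice among minimal lemmas. The frames of Λ-PDR are attained exactly by all executions of PDR on a class of systems rich enough to encode best-transformer iteration in any succinctly described finite conjunctive domain.

It remains open whether variants that block states outside the backward reachable set, in the limited ways used in practice, can also be forced to carry out arbitrary exponential-time computations.
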